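\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\setlist[enumerate]{label=(\roman*)}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cid}{\xrightarrow{\mathbb L}}
\newcommand{\nn}[1]{[\![#1]\!]}
\newcommand{\ii}{\mathrm i}

\title{\bf Statistical Inference with Stochastic Gradient Methods at Every Mixing Rate}
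\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaged stochastic gradient descent (SGD) yields estimates and confidence intervals in one pass through a time series. Liu, Chen and Shang (2023) justified a mini-batch version and its bootstrap for $\phi$-mixing data whose coefficients decay faster than $k^{-16p/(p-2)}$, where the gradient has $p\ge4$ moments. We show that no mixing rate is needed. Suppose that the maximal correlation coefficients tend to zero, which is weaker than $\phi$-mixing, and that $p>2$. Let the learning rate be of order $t^{-\rho}$ and the batch size of order $t^\beta$, and let $\kappa$ be the mean-square H\"older exponent of the gradient. If $(1+\kappa)\rho+\kappa\beta>1$, the estimator has a uniform linear expansion with a polynomially small remainder. This gives a functional central limit theorem, also for standard SGD. It also validates the bootstrap when the batches grow and the long-run covariance exists. The inequality is exact: whenever it fails, equality included, there are a convex loss and a $\phi$-mixing stream for which the normalized estimator is not tight. The results cover least squares, logistic and quantile regression in any fixed dimension.
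\end{abstract}

\section{Introduction}
Let $\{Z_i\}$ be a stationary time series, and let $Z$ have its marginal law. Given a loss $l$ and a parameter set $\Theta\subset\R^d$, the target of inference is
\begin{equation}
\theta^*=\argmin_{\theta\in\Theta}L(\theta),\qquad L(\theta)=\E\, l(Z,\theta).
\end{equation}
We write $g(z,\theta)$ for the gradient of the loss, or for a chosen subgradient, and call $g(Z_i,\theta^*)$ the score. SGD estimates $\theta^*$ without storing the data, and its averaged iterate is expected to behave like a linear transform of the mean score.

For a mean, qualitative mixing is enough. If the summands have more than two moments and the variance of their sum diverges, the central limit theorem holds for every $\phi$-mixing sequence, however slowly it mixes \citep{ibragimov}. This paper determines the learning rates and batch sizes for which averaged SGD has the same property.

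\subsection{Related Works}
Averaging goes back to \citet{ruppert} and \citet{polyak}. For independent data, confidence intervals can be obtained from the multiplier bootstrap of \citet{fang}, or from the random scaling method of \citet{lee}, which rests on a functional central limit theorem. Averaging with correlated noise is treated in \citet{yin} and \citet{kushner}.

Recent results use various quantitative or structural forms of weak dependence. \citet{lilz} prove a functional limit theorem for Markovian data by means of the Poisson equation. \citet{godichon} bound the error of SGD with growing batches in terms of polynomial dependence exponents. \citet{chau} study discontinuous updates with a fixed step under conditional $L$-mixing. For the last iterate in least squares, \citet{shen} allow martingale-type dependence, and \citet{liwu} treat constant steps under a projective summability condition. \citet{lilw} obtain a Bahadur representation and a bias expansion for averaged scalar quantile SGD with finite-memory data.

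The closest work is \citet{liu}, abbreviated LCS below. They introduced the two-trajectory mini-batch estimator and the bootstrap that we analyze. Their Theorems 2 and 3 give asymptotic normality and bootstrap validity when the gradient has an even number $p\ge4$ of moments and
\begin{equation}\label{eq:lcs}
0<\beta<\min\{2\rho-1,1-\rho\},\qquad k^{(2\rho+\beta+1)/\beta}\phi^{1/2-1/p}(k)\to0.
\end{equation}
Here the learning rate is of order $t^{-\rho}$ and the batch size is of order $t^\beta$. For every tuning, \eqref{eq:lcs} forces $\phi(k)=o(k^{-16p/(p-2)})$, which is $o(k^{-32})$ when $p=4$. LCS list weaker dependence, a functional limit theorem and batches of size one as open directions. We know of no earlier limit theorem for averaged SGD with general nonsmooth losses that allows an arbitrary mixing rate.

\medskip
\noindent\textbf{Notation.} We use $|\cdot|$ for the Euclidean norm, the operator norm and the cardinality of a set, and $\|X\|_q=(\E|X|^q)^{1/q}$. The conjugate exponent of $q$ is $q'$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants, and $\cid$ denotes convergence in law. Conditional convergence in law ``in probability'' refers to the bounded Lipschitz distance.

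\subsection{Challenges and Our Contribution}
The difficulty is that each gradient is evaluated at an iterate which depends on earlier data. The usual remedy replaces the current batch by an independent copy. This costs a mixing coefficient at every iteration, so it requires a rate. One could instead bound each batch uniformly in $\theta$, but that discards the cancellation between batches.

Some restriction on the tuning is unavoidable. Let $\kappa\in(0,1]$ be such that the oscillation of $g(Z,\cdot)$ within distance $r$ of $\theta^*$ has $L^2$ norm $O(r^\kappa)$. Typically $\kappa=1$ for smooth losses and $\kappa=1/2$ for quantile regression. The following result concerns the estimator $\overline\theta_T$ of Section~\ref{sec:alg}, which uses $n_T$ observations.

\begin{proposition}\label{prop:fail}
Let $\rho\in(1/2,1)$, $\beta\ge0$ and $\kappa\in(0,1)$ satisfy $(1+\kappa)\rho+\kappa\beta\le1$. There exist a stationary $\phi$-mixing sequence and a convex, continuously differentiable loss with $L(\theta)=\theta^2/2$ and $\Theta=[-1,1]$ such that:
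\begin{enumerate}
\item Assumptions \ref{as:data}--\ref{as:osc} below hold with this $\kappa$, and with every $p>2$ for which $(p-2)/(2p-2)\le\kappa$;
\item the scores are i.i.d.\ $N(0,1)$;
\item the sequence $\sqrt{n_T}(\overline\theta_T-\theta^*)$ is not tight.
\end{enumerate}
\end{proposition}

We prove that this is the only obstruction. Our contributions are as follows.
\begin{enumerate}
\item When $(1+\kappa)\rho+\kappa\beta>1$, we obtain a uniform linear expansion and a functional central limit theorem with no mixing rate (Theorem~\ref{thm:main}). Maximal correlation mixing replaces $\phi$-mixing, any $p>2$ is allowed, and $\beta$ has no upper bound. Standard SGD is included.
\item We validate the LCS bootstrap with no mixing rate (Theorem~\ref{thm:boot}). Random scaling is valid even when the long-run covariance does not exist.
\item These results use a bound on the oscillation of the gradient, which LCS do not impose. We show that it follows from convexity (Proposition~\ref{prop:convex}). Without this bound, and for all $\rho\in(1/2,1)$ and $\beta>0$, condition \eqref{eq:lcs} can still be weakened to $\sum_t\phi(B_t)<\infty$, where $B_t$ is the batch size (Theorem~\ref{thm:sum}).
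\end{enumerate}

The main tool is Lemma~\ref{lem:key}. It shows that centered random fields keep their square-root cancellation when they are evaluated along a random walk driven by the same mixing data. The idea of averaging a rough field along an irregular path comes from \citet{davie} and \citet{catellier}. Their fields are deterministic, whereas here the field and the path are dependent.

Section~\ref{sec:alg} defines the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:end} lists open questions. All proofs are in the Supplement.

\section{Mini-batch Stochastic Gradient Descent via Block Sampling}\label{sec:alg}
Throughout, the learning rates and batch sizes are
\begin{equation}\label{eq:schedule}
\gamma_t=c_\gamma(t+t_0)^{-\rho},\qquad B_t=\max\{1,\lfloor c_Bt^\beta\rfloor\},\qquad \rho\in(1/2,1),\quad\beta\ge0,
\end{equation}
with $c_\gamma,c_B>0$ and $t_0\ge0$. We run $K\in\{1,2\}$ trajectories. Put $n_t=K\sum_{u\le t}B_u$, and split the indices $n_{t-1}+1,\dots,n_t$ into consecutive blocks $I_t^1,\dots,I_t^K$ of size $B_t$. With $\Pi$ the Euclidean projection onto $\Theta$ and fixed starting points in $\Theta$, define
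\begin{equation}\label{eq:sgd}
\theta_t^k=\Pi\Big\{\theta_{t-1}^k-\frac{\gamma_t}{B_t}\sum_{i\in I_t^k}g(Z_i,\theta_{t-1}^k)\Big\},\qquad
\overline\theta_T=\frac1{n_T}\sum_{t=1}^T\sum_{k=1}^KB_t\theta_t^k.
\end{equation}
The case $K=2$ is the LCS estimator, whose alternating blocks were motivated by \citet{yu}. The case $K=1$, $B_t=1$ is standard averaged SGD. In the following examples $Z=(Y,X)$ with $X\in\R^d$.

\begin{example}[Least squares]\label{ex:ols}
$g(Z,\theta)=X(X^\top\theta-Y)$.
\end{example}
\begin{example}[Logistic regression]
$g(Z,\theta)=-YX/\{1+\exp(YX^\top\theta)\}$, where $Y=\pm1$.
\end{example}
\begin{example}[Quantile regression]\label{ex:qr}
$g(Z,\theta)=X(\one\{Y\le X^\top\theta\}-\tau)$ with $\tau\in(0,1)$. Up to a factor two, $\tau=1/2$ gives least absolute deviation regression.
\end{example}

\section{Asymptotic Theory}\label{sec:theory}
We take $Z$ to have values in a Polish space and $g$ to be Borel. The suprema below are then measurable after completion.

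\subsection{Consistency}
\begin{definition}
Let $\mathcal F_a^b=\sigma(Z_i:a\le i\le b)$. The coefficient $\chi(k)$ is the supremum of $|\mathrm{Corr}(X,Y)|$ over $a\ge1$, $X\in L^2(\mathcal F_1^a)$ and $Y\in L^2(\mathcal F_{a+k}^\infty)$. The coefficient $\phi(k)$ is the supremum of $|\Pp(B\mid A)-\Pp(B)|$ over $a\ge1$, $A\in\mathcal F_1^a$ with $\Pp(A)>0$, and $B\in\mathcal F_{a+k}^\infty$.
\end{definition}

The property $\chi(k)\to0$ is usually called $\rho$-mixing. It follows from $\phi$-mixing because $\chi\le2\phi^{1/2}$. It is strictly weaker: stationary Gaussian autoregressions have it, and they are not $\phi$-mixing unless they are independent sequences. See \citet{bradley} for these facts.

\begin{assumption}\label{as:data}
The sequence $\{Z_i\}$ is strictly stationary and $\chi(k)\to0$. The matrices $\Omega_n=\Cov\{\sum_{i\le n}g(Z_i,\theta^*)\}$ satisfy $\liminf_n\lambda_{\min}(\Omega_n)/n>0$.
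\end{assumption}

\begin{assumption}\label{as:loss}
There are constants $\mu,C_0>0$ and $p>2$ such that:
\begin{enumerate}
\item $\Theta$ is compact and convex, with $\theta^*$ in its interior;
\item $H(\theta):=\E g(Z,\theta)$ equals $\nabla L(\theta)$, and with $G=\nabla^2L(\theta^*)$, for all $\theta\in\Theta$,
\[
(\theta-\theta^*)^\top H(\theta)\ge\mu|\theta-\theta^*|^2,\qquad |H(\theta)-G(\theta-\theta^*)|\le C_0|\theta-\theta^*|^2;
\]
\item $M(z):=\sup_{\theta\in\Theta}|g(z,\theta)|$ satisfies $\E M^p(Z)<\infty$.
\end{enumerate}
\end{assumption}

Let $\omega(z,\theta,r)$ be the supremum of $|g(z,\theta')-g(z,\theta'')|$ over $\theta',\theta''\in\Theta$ within distance $r$ of $\theta$.

\begin{assumption}\label{as:osc}
For some $\kappa\in(0,1]$, all $\theta\in\Theta$ and all $r>0$,
\[
\E\,\omega(Z,\theta,r)\le C_0r,\qquad \|\omega(Z,\theta^*,r)\|_2\le C_0r^\kappa.
\]
\end{assumption}

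Assumption~\ref{as:data} allows $\Omega_n/n$ to diverge or oscillate. Assumption~\ref{as:loss}(ii) follows from the strong convexity and Hessian conditions of LCS, and it gives $\lambda_{\min}(G)\ge\mu$. Assumption~\ref{as:osc} involves only the marginal law of $Z$, so no conditional density given the past is needed. For convex losses it holds automatically.

\begin{proposition}\label{prop:convex}
Let Assumption~\ref{as:loss} hold. Suppose that, on an open convex set containing $\Theta$, each $l(z,\cdot)$ is convex with subgradient $g(z,\cdot)$, and $L$ is finite with a Lipschitz gradient. Then Assumption~\ref{as:osc} holds with $\kappa=(p-2)/(2p-2)$, and with $\kappa=1/2$ if $M$ is bounded.
\end{proposition}

\begin{theorem}\label{thm:cons}
Under Assumptions \ref{as:data}--\ref{as:osc}, each $\theta_T^k$ and the average $\overline\theta_T$ converge to $\theta^*$ almost surely.
\end{theorem}

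\subsection{Asymptotic Normality}
The last assumption concerns the tuning and does not involve the mixing coefficients.

\begin{assumption}\label{as:tune}
$(1+\kappa)\rho+\kappa\beta>1$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:data}--\ref{as:tune} hold.
\begin{enumerate}
\item For every $\nu<\min\big\{\frac{(1+\kappa)\rho+\kappa\beta-1}2,\ \rho-\frac12,\ (1-\rho)(\frac12-\frac1p)\big\}$,
\[
\max_{t\le T}\Big|n_t(\overline\theta_t-\theta^*)+G^{-1}\sum_{i=1}^{n_t}g(Z_i,\theta^*)\Big|=o_P(\sqrt{n_T}\,T^{-\nu}).
\]
\item Fix $v\in\R^d\setminus\{0\}$. Put $\sigma_n^2=v^\top G^{-1}\Omega_nG^{-1}v$ and $t(x)=\max\{t\ge0:n_t\le xn_T\}$. Then
\[
\big\{\sigma_{n_T}^{-1}\,n_{t(x)}\,v^\top(\overline\theta_{t(x)}-\theta^*)\big\}_{0\le x\le1}\cid\mathbb W\quad\text{in }D[0,1],
\]
where $\mathbb W$ is a standard Brownian motion and the process is zero when $t(x)=0$.
\item If $\Omega_n/n\to\Omega$, then $\sqrt{n_T}(\overline\theta_T-\theta^*)\cid N(0,\Sigma)$ with $\Sigma=G^{-1}\Omega G^{-1}$.
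\end{enumerate}
\end{theorem}

The hypothesis in (iii) holds whenever the series of score autocovariances converges, as LCS assume. Part (ii) and the continuous mapping theorem justify the random scaling pivot of \citet{lee} even without it:
\[
\frac{v^\top(\overline\theta_T-\theta^*)}{\big[n_T^{-3}\sum_{t\le T}(n_t-n_{t-1})n_t^2\{v^\top(\overline\theta_t-\overline\theta_T)\}^2\big]^{1/2}}
\cid\frac{\mathbb W(1)}{\big[\int_0^1\{\mathbb W(x)-x\mathbb W(1)\}^2dx\big]^{1/2}}.
\]

\begin{remark}
By Proposition~\ref{prop:fail}, conclusion (iii) holds for all problems satisfying Assumptions \ref{as:data}--\ref{as:osc} if and only if Assumption~\ref{as:tune} holds. This remains true if only $\phi$-mixing streams and convex losses are allowed. For the convex losses of Proposition~\ref{prop:convex} with $p$ moments, the exact condition is therefore
\[
\frac{\rho+\beta}{1+\beta}>\frac{2(p-1)}{3p-4}.
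\]
For every $p>2$, it can be met by increasing either $\rho$ or $\beta$.
\end{remark}

\noindent\textbf{Examples \ref{ex:ols}--\ref{ex:qr} (continued).} Suppose that Assumptions \ref{as:data} and \ref{as:loss} hold. In least squares and logistic regression, $\omega(Z,\theta,r)\le2r|X|^2$. Hence $\kappa=1$ if $\E|X|^4<\infty$, and every tuning in \eqref{eq:schedule} is allowed.

In quantile regression, $\omega(Z,\theta,r)\le|X|\one\{|Y-X^\top\theta|\le r|X|\}$. If $Y$ has a bounded density given $X$ and $\E|X|^3<\infty$, then $\kappa=1/2$, and Assumption~\ref{as:tune} reads $3\rho+\beta>2$. This includes standard SGD with $\rho>2/3$. The tuning recommended by LCS, $\rho=2/3$ and $\beta\approx1/3$, is thus valid at every mixing rate in all three examples.

\subsection{Bootstrap Inference}
Let $V_1,V_2,\dots$ be i.i.d.\ with mean one and variance one, independent of the data. The LCS bootstrap estimator $\overline\theta_T^{\,*}$ is obtained by replacing $\gamma_t$ with $\gamma_tV_t$ in every trajectory of \eqref{eq:sgd}.

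\begin{theorem}\label{thm:boot}
Let Assumptions \ref{as:data}--\ref{as:tune} hold with $\beta>0$ and $\Omega_n/n\to\Omega$. If $V_1$ has finite moments of all orders, then
\begin{equation}\label{eq:boot}
\sqrt{n_T}(\overline\theta_T^{\,*}-\overline\theta_T)\ \big|\ Z_1,\dots,Z_{n_T}\ \cid\ N(0,\Sigma)\quad\text{in probability}.
\end{equation}
\end{theorem}

The weights are chosen by the user, and the exponential weights used by LCS qualify.

When Assumption~\ref{as:tune} fails, Proposition~\ref{prop:fail} shows that qualitative mixing is not enough. The next theorem gives a sufficient rate, and it does not need Assumption~\ref{as:osc}.

\begin{theorem}\label{thm:sum}
Let $K=2$ and $\beta>0$, and let Assumptions \ref{as:data} and \ref{as:loss} hold with $\Omega_n/n\to\Omega$. Suppose that $\|g(Z,\theta)-g(Z,\theta^*)\|_2\to0$ as $\theta\to\theta^*$, and that $\sum_t\phi(B_t)<\infty$. Then $\sqrt{n_T}(\overline\theta_T-\theta^*)\cid N(0,\Sigma)$, and \eqref{eq:boot} holds with no further moment condition on $V_1$.
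\end{theorem}

Condition \eqref{eq:lcs} implies $\sum_t\phi(B_t)<\infty$. Convexity of $\Theta$ and mean-square continuity at $\theta^*$ are used implicitly in the proofs of LCS. With these two conditions understood, Theorem~\ref{thm:sum} contains their Theorems 2 and 3 for the schedules \eqref{eq:schedule}.

\section{Conclusion and Future Works}\label{sec:end}
Averaged SGD obeys the central limit theorem at every mixing rate exactly when $(1+\kappa)\rho+\kappa\beta>1$. In this region random scaling is valid, and so is the mini-batch bootstrap when the batches grow and the long-run covariance exists.

The threshold is exact for the class of losses with exponent $\kappa$. We have not shown that it is necessary for a particular member, such as the quantile loss. Strong mixing is also not covered, since there even sample means require a rate. Finally, the dimension is fixed, and our constants depend on the whole sequence $\chi(\cdot)$.

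\clearpage
\section*{Supplement}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand{\thesubsection}{S.\Roman{subsection}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}

Section~\ref{s:pre} collects preliminary facts. Sections \ref{s:cons}--\ref{s:boot} prove Theorems \ref{thm:cons}--\ref{thm:boot}, Section~\ref{s:fail} proves Proposition~\ref{prop:fail}, and Section~\ref{s:add} proves Theorem~\ref{thm:sum}.

We set $\theta^*=0$, fix one trajectory and drop its superscript. To treat the bootstrap at the same time, let $U_t=1$ for all $t$ or $U_t=V_t$ for all $t$. The symbol $\widetilde U_t$ stands for $U_t$ or for $|U_t|$. Except in Section~\ref{s:add}, the weights have all moments. Put
\[
\delta_t=(\gamma_t/B_t)^{1/2},\qquad S_t=\sum_{i\in I_t}g(Z_i,0),\qquad f(z,\theta)=g(z,\theta)-g(z,0)-H(\theta).
\]
The recursion becomes
\begin{align}
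\theta_t&=\Pi\{(I-\gamma_tG)\theta_{t-1}-\delta_t^2(U_tS_t+\zeta_t)\},\label{eq:rec}\\
\zeta_t&=U_t\sum_{i\in I_t}f(Z_i,\theta_{t-1})+(U_t-1)B_tH(\theta_{t-1})+B_t\{H(\theta_{t-1})-G\theta_{t-1}\}.\label{eq:zeta}
\end{align}

\noindent\textbf{Windows.} Fix $0<h\le1/(4|G|)$ and an integer $s_0$ with $\gamma_{s_0}\le h$. Let $s_{j+1}$ be the least integer with $\sum_{s_j<t\le s_{j+1}}\gamma_t\ge h$. This sum is at most $2h$. We call $(s_j,s_{j+1}]$ a window. For a generic window $(s,s']$ write
\[
m=s'-s,\qquad B=B_s,\qquad\delta=\delta_s,\qquad\eta=\gamma_s/\sqrt B,\qquad k=\lceil\log s\rceil.
\]
Then $m\asymp1/\gamma_s$ and $mB\asymp\delta^{-2}$. As $s\to\infty$, the ratios $\gamma_t/\gamma_s$ and $B_t/B$ tend to one uniformly on the window.

We write $x\prec y$ if, for every $\varepsilon>0$, $x\le C_\varepsilon s^\varepsilon y$ for all large $s$. In statements about $T$ iterations, $T$ takes the place of $s$. Constants may depend on $h$ unless we say otherwise. They never depend on the interval or the functions to which a lemma is applied.

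\subsection{Preliminary Lemmas}\label{s:pre}
We use three published results.

\begin{lemma}\label{lem:known}
\begin{enumerate}
\item \citep[Theorem 1.1]{shao} Let $X_1,X_2,\dots$ be centered, not necessarily stationary, with maximal correlation coefficients bounded by $\chi(\cdot)$. For $q\ge2$ there is $C=C(q,\chi(\cdot))$ with
\[
\E\max_{a\le n}\Big|\sum_{i\le a}X_i\Big|^q\le C\exp\Big\{C\sum_{0\le j\le\log_2n}\chi^{2/q}(2^j)\Big\}\Big(n^{q/2}\max_{i\le n}\|X_i\|_2^q+n\max_{i\le n}\|X_i\|_q^q\Big).
\]
When $\chi(n)\to0$, the exponential factor is $O(n^\varepsilon)$ for every $\varepsilon>0$.
\item \citep{ibragimov} Let $\{X_i\}$ be real, centered and strictly stationary, with maximal correlation coefficients tending to zero. If $\|X_1\|_p<\infty$ for some $p>2$ and $\sigma_n^2=\Var(\sum_{i\le n}X_i)\to\infty$, then $\{\sigma_n^{-1}\sum_{i\le nx}X_i\}_{x}\cid\mathbb W$ in $D[0,1]$.
\item \citep{berbee} Let $X$ take values in a Polish space, and let $\mathcal A$ be a $\sigma$-field. Using an additional independent uniform variable, one can construct a copy of $X$ that is independent of $\mathcal A$ and differs from $X$ with probability at most the $\phi$-mixing coefficient between $\mathcal A$ and $\sigma(X)$.
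\end{enumerate}
\end{lemma}

Call $X$ and $Y$ \emph{separated} if, for some $a$, $X$ depends only on the batches and weights of iterations $t\le a$, and $Y$ only on those of iterations $t>a+k$.

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{as:data}, the following hold for each $q\ge2$.
\begin{enumerate}
\item The sequence $(U_t,\{Z_i\}_{i\in I_t})_t$ has maximal correlation coefficients bounded by $\chi(\cdot)$. For separated, possibly complex, $X$ and $Y$,
\[
|\E XY-\E X\,\E Y|\le\min\big\{\chi(k)\sqrt{\Var X\Var Y},\ 2\chi^{2/q}(k)\|X\|_{q'}\|Y\|_q\big\}.
\]
\item Let $J=(a,b]$ lie in the window, and let $\E F_t(Z)=0$ for $t\in J$. Put
\[
Q=\max_{t\in J}\Big|\sum_{a<u\le t}\widetilde U_u\sum_{i\in I_u}F_u(Z_i)\Big|.
\]
Then $\|Q\|_q\prec\sqrt{|J|B}\max_t\|F_t(Z)\|_q$. If $|F_t|\le\Lambda$ for all $t$, then also
\[
\|Q\|_q\prec\sqrt{|J|B}\max_t\|F_t(Z)\|_2+\Lambda.
\]
\end{enumerate}
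\end{lemma}
\begin{proof}
Integrating out the future weights shows that the weights do not increase maximal correlations. So the map $Y\mapsto\E(Y\mid\text{past})-\E Y$ has norm at most $\chi(k)$ on real or complex $L^2$. It has norm at most $2$ on $L^\infty$, and the Riesz--Thorin theorem gives (i).

For (ii), condition on the weights, apply Lemma~\ref{lem:known}(i), and use that every moment of $\max_{s<t\le s'}|U_t|$ is $\prec1$. In the bounded case, apply that lemma with an arbitrarily large exponent in place of $q$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:convex}]
Since $\omega\le2M$, it suffices to consider small $r$. Fix $z$ and $\theta$, and let $\tilde l(x)=l(z,\theta+x)-l(z,\theta)-g(z,\theta)^\top x$. This function is convex and nonnegative. If $|x|\le r$ and $v=g(z,\theta+x)-g(z,\theta)\ne0$, the subgradient inequality gives $r|v|\le\tilde l(x+rv/|v|)$.

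The ball of radius $2r$ lies in the convex hull of the points $\pm r'e_j$, where $r'=2\sqrt d\,r$ and the $e_j$ are the coordinate vectors. Hence
\[
\omega(z,\theta,r)\le\frac2r\sum_{j=1}^d\{l(z,\theta+r'e_j)+l(z,\theta-r'e_j)-2l(z,\theta)\}.
\]
Since $\nabla L$ is Lipschitz, $\E\omega\lesssim r$. H\"older's inequality gives $\E\omega^2\le(\E\omega)^{(p-2)/(p-1)}(\E\omega^p)^{1/(p-1)}$. If $M$ is bounded, then $\E\omega^2\lesssim\E\omega$.
\end{proof}

\subsection{Consistency}\label{s:cons}
The argument is a form of the ODE method; see \citet{kushner}.

\begin{proof}[\bf Proof of Theorem~\ref{thm:cons}]
We prove $\theta_t\to0$ for both choices of $U_t$. If $\E F^2(Z)<\infty$, then by Lemma~\ref{lem:basic}(ii) and independence of the weights,
\begin{equation}\label{eq:lln}
\Big\|\sum_{s<t\le s'}\Big\{\delta_t^2\widetilde U_t\sum_{i\in I_t}F(Z_i)-\gamma_t\E\widetilde U_t\,\E F(Z)\Big\}\Big\|_2^2\prec\gamma_s.
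\end{equation}
For small $\varepsilon$ we have $\sum_j\gamma_{s_j}s_j^\varepsilon\asymp\sum_t\gamma_t^2t^\varepsilon<\infty$. So the sum in \eqref{eq:lln} tends to zero almost surely along the windows.

In the rest of this proof, constants do not depend on $h$. Taking $F=M$ shows that, eventually, the total length of the unprojected steps in a window is at most $Ch$. Thus all iterates of the window lie within $C'h$ of one point $\vartheta$ of a fixed finite $h$-net of $\Theta$. Since $\Pi$ is nonexpansive,
\[
|\theta_{s'}|^2\le|\theta_s|^2-2\sum_{s<t\le s'}\delta_t^2U_t\sum_{i\in I_t}\theta_{t-1}^\top g(Z_i,\theta_{t-1})+Ch^2.
\]
Replacing $\theta_{t-1}$ by $\vartheta$ changes each inner product by at most $C\{hM(Z_i)+\omega(Z_i,\vartheta,C'h)\}$. Apply \eqref{eq:lln} to this function and to $\vartheta^\top g(\cdot,\vartheta)$, for every net point $\vartheta$. We obtain
\[
|\theta_{s'}|^2\le|\theta_s|^2-2\mu h|\vartheta|^2+Ch^2+o(1)\le(1-2\mu h)|\theta_s|^2+Ch^2+o(1).
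\]
Hence $\limsup_t|\theta_t|^2\le Ch$ almost surely. Let $h\to0$ along a sequence. Convergence of the weighted averages follows.
\end{proof}

\subsection{Asymptotic Normality}\label{s:an}
Lemmas \ref{lem:char}--\ref{lem:window} use Assumptions \ref{as:data}--\ref{as:osc} only. For $s\le t\le s'$ define
\begin{equation}\label{eq:w}
P_t=\prod_{s<u\le t}(I-\gamma_uG),\qquad w_t=-\sum_{s<u\le t}\delta_u^2P_u^{-1}U_uS_u,\qquad y_t=P_t^{-1}\theta_t-\theta_s-w_t.
\end{equation}
The symmetric matrices $P_t$ have eigenvalues in $[1/2,1]$, and $|P_{s'}|\le1-\mu h/2$. For $J=(a,b]$ put $W_J=w_b-w_a$. Lemma~\ref{lem:basic}(ii) gives
\begin{equation}\label{eq:wmom}
\big\|\max_{t\in J}|w_t-w_a|\big\|_p\prec\eta\sqrt{|J|},\qquad \|w^*\|_p\prec\delta\quad\text{for }w^*=\max_{s\le t\le s'}|w_t|.
\end{equation}
Fix $c\in(0,1/4)$ and put $r=\eta s^c$, so that $r/\delta\asymp s^{c-\rho/2}\to0$. Let $\psi$ be a smooth probability density supported in the unit ball, and let $\psi_r(x)=r^{-d}\psi(x/r)$. Convolutions act on the variable $x\in\R^d$.

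\medskip
\noindent\textbf{Proof sketch.} The walk $w_t$ describes the linearized recursion, and $y_t$ is the error of linearization. Lemma~\ref{lem:char} shows that the walk randomizes phases. Lemma~\ref{lem:key} uses this to bound sums of random fields along the walk. Lemma~\ref{lem:window} transfers the bound to the true iterates, and Lemma~\ref{lem:exp} adds up the windows.

\begin{lemma}\label{lem:char}
Fix $\varepsilon>0$. As $s\to\infty$, $\E\exp(\ii\xi^\top W_J)\to0$ uniformly over $\xi\in\R^d$ and intervals $J$ in the window such that $\vartheta:=|\xi|\eta$ satisfies $0<\vartheta\le4s^{-c/2}$ and $|J|\ge s^{\varepsilon/2}\vartheta^{-2}$.
\end{lemma}
\begin{proof}
We adapt the doubling argument for variances in \citet{ibragimov} to
\[
v(Q)=\Var(e^{\ii\xi^\top W_Q})=1-|\E e^{\ii\xi^\top W_Q}|^2.
\]
Let $c_1=\min(c,\beta)$ if $\beta>0$, and $c_1=c$ otherwise. Put $\ell_0=\lceil s^{c_1/4}\rceil$.

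\textbf{Step 1: intervals of length $\ell_0$.} We claim that $\|\xi^\top W_Q\|_2\gtrsim\vartheta\sqrt{\ell_0}$ when $|Q|=\ell_0$. By conditioning on the data and using Jensen's inequality, we may take $U_t=1$.

Replace $\delta_t^2P_t^{-1}$ and $B_t$ by their values at the first iteration of $Q$, and lay out the batches of $Q$ with this constant size $B'$. The matrices change by $O(\delta^2\ell_0s^{-c_1})$. The endpoints of each batch move by $O(B\ell_0^2s^{-c_1})$. Indeed $|B_t-B'|\le1+C\ell_0B/s$, and $B_t=B'$ if $\beta=0$. By Lemma~\ref{lem:known}(i), the total change of $\xi^\top W_Q$ in $L^2$ is $\prec\vartheta\ell_0^2s^{-c_1/2}$, which is $o(\vartheta\sqrt{\ell_0})$.

The modified variable is a sum of terms $u^\top g(Z_i,0)$ for a single vector $u$ with $|u|\asymp|\xi|\delta^2$. If $K=1$, the sum runs over $\ell_0B'$ consecutive indices. If $K=2$, adding its shift by $B'$, which has the same law, gives a sum over $2\ell_0B'$ consecutive indices. In both cases Assumption~\ref{as:data} proves the claim.

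We may assume $p\le4$, so that $|e^{\ii x}-1-\ii x|\le2|x|^{p/2}$. Then
\[
\sqrt{v(Q)}\ge\|\xi^\top W_Q\|_2-2\|\xi^\top W_Q\|_p^{p/2}.
\]
Since $\vartheta\sqrt{\ell_0}\lesssim s^{-c/4}$, the last term is negligible by \eqref{eq:wmom}. Therefore $v(Q)\ge v_*:=c_2\vartheta^2\ell_0$ for a constant $c_2>0$.

\textbf{Step 2: doubling.} Put $\ell_{j+1}=2\ell_j+k$, and let $v_j$ be the minimum of $v(Q)$ over intervals $Q\subset J$ of length $\ell_j$. Split an interval of length $\ell_{j+1}$ into $Q_1$, a gap of length $k$, and $Q_2$, with $|Q_1|=|Q_2|=\ell_j$. By Lemma~\ref{lem:basic}(i) and the Cauchy--Schwarz inequality,
\begin{align*}
|\E e^{\ii\xi^\top(W_{Q_1}+W_{Q_2})}|&\le\sqrt{\{1-v(Q_1)\}\{1-v(Q_2)\}}+\chi(k)\sqrt{v(Q_1)v(Q_2)}\\
&\le1-\{1-\chi(k)\}v_j.
\end{align*}
Restoring the gap changes the exponential in $L^2$ by an amount $\prec\vartheta$, which is $o(\sqrt{v_*})$. So for any fixed small $\alpha>0$ and all large $s$,
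\[
v_{j+1}\ge(1-\alpha)v_j(2-v_j)\qquad\text{whenever }v_j\ge v_*.
\]
The map $v\mapsto(1-\alpha)v(2-v)$ is increasing on $[0,1]$. It multiplies $v\le\alpha$ by at least $2(1-\alpha)^2$, and its positive, attracting fixed point exceeds $1-2\alpha$. Hence $v_j\ge1-3\alpha$ for some
\[
j\le\frac{\log(1/v_*)}{\log\{2(1-\alpha)^2\}}+C_\alpha.
\]
Because $\vartheta^{-2}\le|J|\le s$, such $j$ satisfy $\ell_j\le2^{j+1}\ell_0\lesssim\vartheta^{-2}s^{O(\alpha)}$. For small $\alpha$ this is $o(|J|)$, so all the intervals used fit into $J$.

Finally, split $J$ into its first $\ell_j$ iterations, a gap of length $k$, and the rest. Removing the gap and using Lemma~\ref{lem:basic}(i) gives $|\E e^{\ii\xi^\top W_J}|\le\sqrt{3\alpha}+\chi(k)+o(1)$. Let $\alpha\to0$.
\end{proof}

\begin{lemma}\label{lem:key}
For $s<t\le s'$, let $F_t(z,x)$ be real measurable functions with $\E F_t(Z,x)=0$ and $|F_t(z,x)|\le D(z)\one\{|x|\le1\}$. Then
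\[
\Big\|\max_{s<t\le s'}\sup_{x\in\R^d}\Big|\sum_{s<u\le t}\widetilde U_u\sum_{i\in I_u}(\psi_r*F_u)(Z_i,x+w_{u-1})\Big|\Big\|_2\prec\delta^{-1}\|D(Z)\|_2.
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: decomposition by size.} Normalize so that $\|D(Z)\|_2=1$, and let $\Lambda_*\in[1/\delta,2/\delta)$ be a power of two. Partition the sample space into the sets $\{D\le1\}$, $\{\Lambda/2<D\le\Lambda\}$ for $\Lambda=2,4,\dots,\Lambda_*$, and $\{D>\Lambda_*\}$. Write $F_t$ as the sum, over these sets $E$, of the centered pieces $F_t\one_E-\E(F_t\one_E)$.

The last piece has an envelope with mean at most $2\delta$ and $L^2$ norm at most $2$. Summing this envelope and using Lemma~\ref{lem:basic}(ii) bounds its contribution by $\prec mB\delta+\sqrt{mB}\asymp\delta^{-1}$. There are $O(\log s)$ other pieces. By Chebyshev's inequality, it suffices to prove the bound $\prec\delta^{-1}$ when
\[
D\le2\Lambda,\qquad\E D(Z)\le8/\Lambda,\qquad\|D(Z)\|_2\le4,\qquad1\le\Lambda\le\Lambda_*.
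\]
Put $\ell=\lceil\Lambda^2/B\rceil$, and note that $\ell\lesssim m$.

\textbf{Step 2: decomposition by frequency.} Let $\Gamma$ be a real Schwartz function whose Fourier transform is $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. Put $\Gamma_\lambda(x)=\lambda^{-d}\Gamma(x/\lambda)$, and let $\lambda_0\in[\eta s^{c/2},2\eta s^{c/2})$ be an integer power of two. All moments of $\Gamma$ of positive order vanish. Taylor's formula therefore gives
\[
\int|\psi_r-\Gamma_{\lambda_0}*\psi_r|\le C_n(\lambda_0/r)^n\lesssim s^{-nc/2}\qquad\text{for every }n.
\]
So we may replace $\psi_r$ by $\Gamma_{\lambda_0}*\psi_r$. This kernel is the sum of the $O(\log s)$ kernels
\[
\Psi_1=\Gamma_1*\psi_r,\qquad\Psi_\lambda=(\Gamma_\lambda-\Gamma_{2\lambda})*\psi_r\quad(\lambda=\lambda_0,2\lambda_0,\dots,1/2),
\]
whose $L^1$ norms are bounded. Fix one $\lambda$ and define the random functions
\[
X_t=B^{-1/2}\widetilde U_t\sum_{i\in I_t}\Psi_\lambda*F_t(Z_i,\cdot).
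\]

Fix $q\ge2$. Write $|X|_q$ for the norm in $L^q(dx)$, $\nn{X}_q=(\E|X|_q^q)^{1/q}$, and $\tau_yX=X(\cdot+y)$. Translations, even random ones, preserve both norms. If the Fourier transform of $X$ is supported in $\{|\xi|\le2/\lambda\}$, Bernstein's inequalities give
\begin{equation}\label{eq:bern}
\sup_x|X(x)|\le C\lambda^{-d/q}|X|_q,\qquad|\tau_yX-X|_q\le C\min(1,|y|/\lambda)|X|_q.
\end{equation}
Both follow from $X=\Gamma_{\lambda/2}*X$ and Young's inequality. For $J=(a,b]$ in the window, set
\[
Y_J=\sum_{t\in J}\tau_{w_{t-1}-w_a}X_t,\qquad A(L)=\max_{|J|\le L}\nn{Y_J}_q.
\]
The function $Y_J$ depends only on the iterations in $J$. It suffices to prove that, for every fixed $q$,
\begin{equation}\label{eq:goal}
A(m)\prec\sqrt m.
\end{equation}
Indeed, the maximum over $t$ and the supremum over $x$ cost a factor $C(m\lambda_0^{-d})^{1/q}$. This is an arbitrarily small power of $s$ when $q$ is large, and $\sqrt{mB}\asymp\delta^{-1}$.

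For every fixed $\tilde q\ge q$ we have
\begin{equation}\label{eq:X}
\Big\|\,\Big|\sum_{t\in J}X_t\Big|_q\Big\|_{\tilde q}\prec\sqrt{|J|}+\sqrt\ell,\qquad\qquad\Big\|\sum_{t\in J}|X_t|_q\Big\|_{\tilde q}\prec\sqrt\ell\quad\text{if }|J|\le\ell.
\end{equation}
The first bound follows from Young's inequality, the bounded support of $F_t$, and Lemma~\ref{lem:basic}(ii) at each $x$. It implies the second when $\ell=1$. When $\ell>1$ we have $\ell B\le2\Lambda^2$, and summing the envelope gives the bound $\prec B^{-1/2}(\ell B/\Lambda+\sqrt{\ell B}+\Lambda)\lesssim\sqrt\ell$.

\textbf{Step 3: short intervals.} Let $J=(a,b]$ with $|J|\le L\le m$. Cut $J$, starting from the left, into intervals of length $2^j\ell$, the last possibly shorter. Call this partition $\mathcal P_j$, and stop at the first $j$ with $\mathcal P_j=\{J\}$. For $Q\in\mathcal P_j$ with left endpoint $a_Q$, put
\[
o_Q=\min\Big\{1,\ \lambda^{-1}\max_{t\in Q}|w_t-w_{a_Q}|\Big\},\qquad Y^{(j)}=\sum_{Q\in\mathcal P_j}\tau_{w_{a_Q}-w_a}\sum_{t\in Q}X_t.
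\]
The last $Y^{(j)}$ equals $\sum_{t\in J}X_t$. By \eqref{eq:bern},
\begin{align*}
|Y_J-Y^{(0)}|_q&\le C\Big(\max_{Q\in\mathcal P_0}\sum_{t\in Q}|X_t|_q\Big)\sum_{Q\in\mathcal P_0}o_Q,\\
|Y^{(j-1)}-Y^{(j)}|_q&\le C\Big(\max_{Q\in\mathcal P_{j-1}}\Big|\sum_{t\in Q}X_t\Big|_q\Big)\sum_{Q\in\mathcal P_j}o_Q.
\end{align*}
At level $j\ge0$, the maximum has $L^{2q}$ norm $\prec\sqrt{2^j\ell}$, by \eqref{eq:X} with large $\tilde q$. By \eqref{eq:wmom},
\[
\E o_Q^2\le\E o_Q\prec b_j:=\min\{1,\eta\sqrt{2^j\ell}/\lambda\}.
\]
Lemma~\ref{lem:known}(i), applied with a large exponent to the bounded variables $o_Q-\E o_Q$, gives $\|\sum_Qo_Q\|_{2q}\prec1+Lb_j/(2^j\ell)$. Multiply the two bounds and sum over the $O(\log s)$ levels. With $L_1=\max(\ell,\lambda^2/\eta^2)$, we get
\begin{equation}\label{eq:short}
A(L)\prec\sqrt\ell+\sqrt L+L/\sqrt{L_1}.
\end{equation}

Fix $\varepsilon>0$ and put $L_0=\lceil s^\varepsilon L_1\rceil$. If $m\le L_0$, then \eqref{eq:short} gives $A(m)\prec s^{\varepsilon/2}\sqrt m$. This case includes $\lambda=1$. From now on assume $L_0<m$ and $\lambda\le1/2$. Then $A(L_0)\prec s^{\varepsilon/2}\sqrt{L_0}$, and each $X_t$ has Fourier support in $\{1/(2\lambda)\le|\xi|\le2/\lambda\}$.

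\textbf{Step 4: near orthogonality.} Let $(a,b]$ and $(b,b']$ lie in the window, with $b-a\ge L_0$. Put $Y=Y_{(b,b']}$ and $W=W_{(a,b]}$. Let $X$ be a random function that depends only on iterations up to $a$. We claim that, uniformly in all these choices,
\begin{equation}\label{eq:orth}
|\E\langle X,\tau_WY\rangle|\le o(1)\nn{X}_{q'}\nn{Y}_q,
\end{equation}
where $\langle\cdot,\cdot\rangle$ is the pairing in $dx$. Normalize both norms to one.

Write $W=W_1+W_2+W_3$, where $W_1$ and $W_3$ come from the first and the last $k$ iterations of $(a,b]$. Put $o_j=\min(1,|W_j|/\lambda)$. Since $\lambda\ge\eta s^{c/2}$, \eqref{eq:wmom} shows that all moments of $o_1$ and $o_3$ tend to zero. By \eqref{eq:bern}, replacing $W$ by $W_2$ costs at most $C\E\{|X|_{q'}(o_1+o_3)|Y|_q\}$. The variables $|X|_{q'}o_1$ and $|Y|_q$ are separated, and so are $|X|_{q'}$ and $o_3|Y|_q$. By Lemma~\ref{lem:basic}(i) and H\"older's inequality, the cost is at most
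\[
C\{\|o_1\|_q+\|o_3\|_{q'}+\chi^{2/q}(k)\}=o(1).
\]

For each $x$, the variables $X(x)$ and $(\tau_{W_2}Y)(x)$ are separated. So are $(\tau_{-W_2}\E X)(x)$ and $Y(x)$. Apply Lemma~\ref{lem:basic}(i) to each pair and integrate in $x$ with H\"older's inequality. This gives
\[
\E\langle X,\tau_{W_2}Y\rangle=\E\langle\tau_{-W_2}\E X,Y\rangle+o(1)=\langle\E X,\mathcal T\,\E Y\rangle+o(1),
\]
where, for deterministic functions $u$,
\[
\mathcal Tu=\E\,\tau_{W_2}\{(\Gamma_{\lambda/2}-\Gamma_{4\lambda})*u\}.
\]
Here we used that convolution with $\Gamma_{\lambda/2}-\Gamma_{4\lambda}$ leaves $\E Y$ unchanged.

The operator $\mathcal T$ is bounded on $L^\infty$, uniformly in $\lambda$. Its Fourier multiplier is supported in $\{1/(4\lambda)\le|\xi|\le4/\lambda\}$, where it is at most $C|\E e^{\ii\xi^\top W_2}|$ in modulus. Lemma~\ref{lem:char} applies because $b-a-2k\ge s^\varepsilon\lambda^2/(2\eta^2)$. So $\mathcal T$ has norm $o(1)$ on $L^2$, and by interpolation on $L^q$. This proves \eqref{eq:orth}.

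\textbf{Step 5: long intervals.} In $L^q(\Pp\otimes dx)$ we have the smoothness inequality
\begin{equation}\label{eq:smooth}
\nn{u+v}_q^2\le\nn{u}_q^2+2\E\langle u^\#,v\rangle+(q-1)\nn{v}_q^2,\qquad u^\#=\nn{u}_q^{2-q}|u|^{q-2}u,
\end{equation}
where $\nn{u^\#}_{q'}=\nn{u}_q$. It holds because the second derivative of $x\mapsto\nn{u+xv}_q^2$ is at most $2(q-1)\nn{v}_q^2$.

Fix an integer $k_0$ with $k_0^\varepsilon\ge2\sqrt q$, and let $L\ge L_0$ be an integer. Cut an interval $J$ with $|J|\le k_0L$ into consecutive pieces of length $L$, the last possibly shorter. Let $x_j$ be the $\nn{\cdot}_q$ norm of the part of $Y_J$ that comes from the first $j$ odd-numbered pieces.

Suppose that the $j$th odd piece ends at $a$, and that the next odd piece is $(b,b']$. Then $b-a=L$. After a common translation, the first $j$ odd pieces contribute $u=\sum_t\tau_{w_{t-1}-w_a}X_t$, which depends only on iterations up to $a$. The next one contributes $v=\tau_{W_{(a,b]}}Y_{(b,b']}$. By \eqref{eq:smooth}, \eqref{eq:orth} and the trivial bound $x_j\le k_0A(L)$,
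\[
x_{j+1}^2\le x_j^2+o(1)x_jA(L)+(q-1)A^2(L)\le x_j^2+qA^2(L)
\]
for large $s$. The even pieces are treated in the same way. Hence
\[
A(k_0L)\le2\sqrt{qk_0}\,A(L)\le k_0^{1/2+\varepsilon}A(L).
\]
Iterating from $L_0$ gives $A(m)\lesssim(m/L_0)^{1/2+\varepsilon}A(L_0)\prec s^{2\varepsilon}\sqrt m$. Since $\varepsilon$ is arbitrary, \eqref{eq:goal} follows.
\end{proof}

We now localize. Fix a small $\varrho_0>0$ and a large $j_0$, and put $t_1=s_{j_0}$. Let $t^\dagger$ be the first $t\ge t_1$ at which
\[
|\theta_t|>\varrho_0,\qquad\text{or}\qquad|w_t|>\varrho_0,\qquad\text{or}\qquad\sum_{s<u\le t}\gamma_u|U_u|>4h,
\]
where $(s,s']$ is the window containing $t$. Almost surely, each of these events occurs only finitely often. For the first, use Section~\ref{s:cons}. For the second, use \eqref{eq:wmom} and the Borel--Cantelli lemma. For the third, use \eqref{eq:lln} and $\E|U_t|\le\sqrt2$. Therefore
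\begin{equation}\label{eq:loc}
\Pp(t^\dagger=\infty)\to1\qquad\text{as }j_0\to\infty.
\end{equation}
For $t_1<t<t^\dagger$ the point $\theta_t$ is interior to $\Theta$, so the projection in \eqref{eq:rec} is inactive. For a window with $s\ge t_1$, let $R$ and $y^*$ be the maxima of $|\theta_t|$ and $|y_t|$ over $s\le t\le s'$ with $t<t^\dagger$. An empty maximum is zero.

\begin{lemma}\label{lem:window}
If $h$ and then $\varrho_0$ are chosen small enough, then for every large $j_0$,
\[
\|R\|_2\prec\delta,\qquad\E y^*\prec\delta^{1+\kappa}+r.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:w}, $y^*\le4\varrho_0$. By \eqref{eq:rec},
\begin{equation}\label{eq:y}
y_t=-\sum_{s<u\le t}\delta_u^2P_u^{-1}\zeta_u\qquad(t<t^\dagger).
\end{equation}
We bound the contributions of the three terms in \eqref{eq:zeta}. The third contributes at most $4C_0hR^2$. The second contributes at most $\mathcal M$, the maximum modulus over the window of
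\[
\sum_{s<u\le t}(U_u-1)\gamma_uP_u^{-1}H(\theta_{u-1})\one\{u-1<t^\dagger\}.
\]
Given all the data, this is a martingale. Since $|H(\theta)|\lesssim|\theta|$, Doob's inequality gives $\|\mathcal M\|_2\lesssim\sqrt{\gamma_s}\,\|R\|_2$.

For the first term, let $\varrho$ and $b$ range over the numbers $r,2r,4r,\dots$ that are at most $10\varrho_0$. Define
\[
f^\varrho(z,x)=f(z,x)\min\{1,(2-|x|/\varrho)_+\},\qquad F_u(z,x)=f^\varrho(z,P_{u-1}x),
\]
with $f^\varrho=0$ outside $\Theta$. Let $O_u(z,x)$ be the oscillation of $F_u(z,\cdot)$ on the closed ball of radius $b$ around $x$. For small $\varrho_0$, both $F_u$ and $O_u$ vanish outside the unit ball. They are bounded by $2D_\varrho$, where $D_\varrho(z)=\omega(z,0,2\varrho)+2C_0\varrho$.

Assumption~\ref{as:osc} gives $\|D_\varrho\|_2\lesssim\varrho^\kappa$ and $\E D_\varrho\lesssim\varrho$. The cutoff is $1/\varrho$-Lipschitz, so
\begin{equation}\label{eq:O}
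\sup_x\E O_u(Z,x)\le C\{b+(b/\varrho)\E D_\varrho\}\le Cb,
\end{equation}
with $C$ independent of $h$ and $\varrho_0$. Moreover, whenever $|y|+r\le b$,
\begin{equation}\label{eq:bracket}
|F_u(z,x+y)-(\psi_r*F_u)(z,x)|\le(\psi_r*O_u)(z,x),
\end{equation}
because $x+y$ is within distance $b$ of $x-v$ for all $|v|\le r$.

Apply Lemma~\ref{lem:key} to the coordinates of $(\delta_u/\delta)^2P_u^{-1}F_u$ with weights $U_u$, and to $(\delta_u/\delta)^2(O_u-\E O_u)$ with weights $|U_u|$. There are $O(\log^2s)$ pairs $(\varrho,b)$. Hence there is one random variable $\Xi$, with $\|\Xi\|_2\prec1$, such that all the resulting suprema are at most $\Xi\varrho^\kappa/\delta$.

We may therefore choose $\varrho$ and $b$ depending on the sample, with
\[
R+r\le\varrho\le2(R+r),\qquad y^*+r\le b\le2(y^*+r).
\]
For $u<t^\dagger$ we have $f(Z_i,\theta_{u-1})=F_u(Z_i,\theta_s+w_{u-1}+y_{u-1})$. Use \eqref{eq:bracket} with $x=\theta_s+w_{u-1}$ and $y=y_{u-1}$. The mean of the oscillation term is controlled by \eqref{eq:O} and $\sum\gamma_u|U_u|\le4h$. We obtain
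\[
y^*\le C_1\{\Xi\delta(R+r)^\kappa+h(y^*+r)+hR^2\}+\mathcal M,
\]
where $C_1$ does not depend on $h$ or $\varrho_0$. Fix $h$ with $C_1h\le1/2$. Then
\begin{equation}\label{eq:ystar}
y^*\le2C_1\Xi\delta(R+r)^\kappa+r+R^2+2\mathcal M.
\end{equation}
Since $R\le\varrho_0$, this gives $\|y^*\|_2\le C_\varepsilon s^\varepsilon\delta+2\varrho_0\|R\|_2$ for large $s$.

Next, \eqref{eq:w} gives
\begin{equation}\label{eq:contr}
\begin{split}
R&\le|\theta_s|\one\{s<t^\dagger\}+w^*+y^*,\\
|\theta_{s'}|\one\{s'<t^\dagger\}&\le(1-\mu h/2)|\theta_s|\one\{s<t^\dagger\}+w^*+y^*.
\end{split}
\end{equation}
Let $a_j=\|\theta_{s_j}\one\{s_j<t^\dagger\}\|_2$ and take $\varrho_0\le\mu h/16$. On window $j$ we get
\[
\|R\|_2\le2a_j+C_\varepsilon s_j^\varepsilon\delta_{s_j},\qquad a_{j+1}\le(1-\mu h/4)a_j+C_\varepsilon s_j^\varepsilon\delta_{s_j}.
\]
Consecutive values of $s_j^\varepsilon\delta_{s_j}$ have ratio tending to one. Hence $a_j\prec\delta_{s_j}$ and $\|R\|_2\prec\delta$.

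Finally, take expectations in \eqref{eq:ystar}. The Cauchy--Schwarz inequality and $\|(R+r)^\kappa\|_2\le\|R+r\|_2^\kappa$ give
\[
\E y^*\prec\delta^{1+\kappa}+r+\delta^2+\sqrt{\gamma_s}\,\delta\lesssim\delta^{1+\kappa}+r.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:exp}
Under Assumptions \ref{as:data}--\ref{as:tune}, with $\nu$ as in Theorem~\ref{thm:main},
\[
\max_{t\le T}\Big|\sum_{u\le t}(B_uG\theta_u+U_uS_u)\Big|=o_P(\sqrt{n_T}\,T^{-\nu}).
\]
\end{lemma}
\begin{proof}
For $t_1<u<t^\dagger$, \eqref{eq:rec} can be rewritten as
\[
B_uG\theta_u+U_uS_u+\zeta_u=(\delta_u^{-2}I-B_uG)(\theta_{u-1}-\theta_u).
\]
We have $0\le B_{u+1}-B_u\le\gamma_u(\delta_{u+1}^{-2}-\delta_u^{-2})$. Summation by parts therefore gives, for $t_1\le a<t<t^\dagger$,
\begin{equation}\label{eq:abel}
\Big|\sum_{a<u\le t}(B_uG\theta_u+U_uS_u+\zeta_u)\Big|\lesssim\frac{|\theta_a|}{\delta_a^2}+\frac{|\theta_t|}{\delta_t^2}+\sum_{a<u<t}|\theta_u|(\delta_{u+1}^{-2}-\delta_u^{-2}).
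\end{equation}
Take $a=t_1$ and $t\le T$. By \eqref{eq:loc} we may work on $\{t^\dagger=\infty\}$, and all expectations below are restricted to this event. The iterations up to $t_1$ contribute $O_P(1)$. Recall that $n_T\asymp T^{1+\beta}$.

By \eqref{eq:y}, $\zeta_u=-\delta_u^{-2}P_u(y_u-y_{u-1})$. On a window, the matrices $\delta_u^{-2}P_u$ have norm and total variation $O(\delta^{-2})$. Thus every partial sum of the $\zeta_u$ is at most $C\sum_j\delta_{s_j}^{-2}y_j^*$, where $j$ runs over the windows meeting $(t_1,T]$. By Lemma~\ref{lem:window} and $\delta^{-2}\asymp mB$,
\begin{equation}\label{eq:sumy}
\begin{split}
\E\sum_j\delta_{s_j}^{-2}y_j^*&\prec\sum_{t\le2T}B_t(\delta_t^{1+\kappa}+\gamma_tB_t^{-1/2}t^c)\\
&\lesssim\sqrt{n_T}\,\big(T^{-\{(1+\kappa)\rho+\kappa\beta-1\}/2}+T^{c-\rho+1/2}\big).
\end{split}
\end{equation}
By the same lemma, the last sum in \eqref{eq:abel}, extended to $T$, has mean $\prec\delta_T^{-1}\asymp\sqrt{n_T}\,T^{-(1-\rho)/2}$.

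Lastly, iterating \eqref{eq:contr} pathwise gives
\[
\max_{t_1\le t\le T}\delta_t^{-2}|\theta_t|\lesssim1+\max_j\delta_{s_j}^{-2}(w_j^*+y_j^*).
\]
The terms $y_j^*$ are covered by \eqref{eq:sumy}. There are $O(T^{1-\rho})$ windows, so \eqref{eq:wmom} gives
\[
\big\|\max_j\delta_{s_j}^{-2}w_j^*\big\|_p\prec T^{(1-\rho)/p}\delta_T^{-1}\asymp\sqrt{n_T}\,T^{-(1-\rho)(1/2-1/p)}.
\]
Choose $c<\rho-1/2-\nu$ and apply Markov's inequality.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Take $U_t=1$ in Lemma~\ref{lem:exp} and add the $K$ trajectories. This proves (i). For (ii), apply Lemma~\ref{lem:known}(ii) to $X_i=-v^\top G^{-1}g(Z_i,0)$. The remainder in (i) is negligible because $\sigma_n^2\gtrsim n$. The change of time is negligible because $\sup_x|n_{t(x)}/n_T-x|\to0$. Part (iii) follows from (ii) at $x=1$ and the Cram\'er--Wold device.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:boot}}\label{s:boot}
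Let $\mathcal S_t=\sum_{n_{t-1}<i\le n_t}g(Z_i,0)$. Subtracting the expansions of Lemma~\ref{lem:exp} for $U_t=V_t$ and $U_t=1$ gives
\begin{equation}\label{eq:bexp}
\sqrt{n_T}(\overline\theta_T^{\,*}-\overline\theta_T)=-G^{-1}n_T^{-1/2}\sum_{t\le T}(V_t-1)\mathcal S_t+o_P(1).
\end{equation}
By Markov's inequality, the remainder is also conditionally negligible in probability.

For $t\le T$, Lemma~\ref{lem:known}(i) gives $\|\mathcal S_t\|_p\prec\sqrt{B_T}$. Since $p>2$ and $n_T\asymp TB_T$, it follows that $\max_t|\mathcal S_t|^2/n_T\to0$ in probability. Since $B_t\to\infty$,
\[
n_T^{-1}\sum_{t\le T}\E\mathcal S_t\mathcal S_t^\top=n_T^{-1}\sum_{t\le T}\Omega_{KB_t}\to\Omega.
\]
Split $\mathcal S_t\mathcal S_t^\top$ according to whether $|\mathcal S_t|^2\le B_TT^{1/4}$. The sum of the large parts has $L^1$ norm $\prec n_TT^{-(p-2)/8}$. By Lemma~\ref{lem:known}(i), the centered sum of the small parts has $L^2$ norm $\prec n_TT^{-1/4}$. Hence $n_T^{-1}\sum_t\mathcal S_t\mathcal S_t^\top\to\Omega$ in probability.

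Given the data, the sum in \eqref{eq:bexp} is a weighted sum of i.i.d.\ centered variables with variance one. The largest normalized weight tends to zero, which implies Lindeberg's condition. Apply the Lindeberg--Feller theorem along subsequences on which both limits above hold almost surely. This proves \eqref{eq:boot}. \qed

\subsection{Proof of Proposition~\ref{prop:fail}}\label{s:fail}
The stream is built from finitely dependent components at widely separated scales. This is a standard device for counterexamples under mixing; see \citet{bradley}. Here component $j$ is designed to bias the iterates between times $T_j$ and $2T_j$.

\textbf{Step 1: construction.} Let $L_j=64^j$ and $T_j=\lceil\exp(2^{L_j}+T_{j-1})\rceil$ for $j\ge1$, with $T_0$ large. Put
\[
\lambda_j=\delta_{T_j},\qquad\pi_j=4^{-j}\lambda_j^{2-2\kappa},\qquad m_{ja}=\lceil4^{-a}\lambda_j^{-2}\rceil\quad(1\le a\le L_j).
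\]
Since $2^{L_j}\le\log T_j$, we have $m_{ja}\asymp4^{-a}\lambda_j^{-2}$. Let $X_i$, $i\in\mathbb Z$, be i.i.d.\ $N(0,1)$, and set
\[
e_{ija}=\sign(X_{i-1}+\dots+X_{i-m_{ja}}),\qquad b_{ij}=2^{-j}\sqrt{\pi_j/L_j}\sum_{a=1}^{L_j}m_{ja}^{-1/2}e_{ija}.
\]
For large $T_0$ we have $\pi_j\le1/4$ and $|b_{ij}|/\pi_j\le2^{L_j+1}\lambda_j^\kappa\le1/2$. Given all the $X_i$, let the $N_{ij}$ be independent Bernoulli variables with means $\pi_j+b_{ij}$.

The sequence $Z_i=(X_i,N_{i1},N_{i2},\dots)$ is stationary and $\E N_{ij}=\pi_j$. For each $i$, almost surely only finitely many $N_{ij}$ are nonzero, and we restrict the sample space accordingly. With $\Upsilon(x)=\sign(x)\min\{1,(|x|-1)_+\}$, define
\[
g(Z_i,\theta)=\theta-X_i+\sum_{j\ge1}\lambda_j^{2\kappa-1}(N_{ij}-\pi_j)\Upsilon(\theta/\lambda_j),\qquad l(z,\theta)=\int_0^\theta g(z,x)\,dx.
\]

\textbf{Step 2: the assumptions.} The terms involving $\pi_j$ add up to $-\sum_j4^{-j}\lambda_j\Upsilon(\theta/\lambda_j)$, which is $1/3$-Lipschitz. So $g(z,\cdot)$ is continuous and increasing, and the loss is convex. Also $H(\theta)=\theta$, the score is $-X_i$, and $\Omega_n=n$.

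We have $\E|N_{ij}-\pi_j|\le2\pi_j$, and $\Upsilon$ vanishes on $[-1,1]$. Hence, for $0<x\le1$,
\[
\E\omega(Z,\theta,x)\le2x\Big(1+2\sum_j4^{-j}\Big),\qquad\|\omega(Z,0,x)\|_2\le2x+2\sum_{j:\lambda_j<x}2^{-j}\lambda_j^\kappa\le4x^\kappa.
\]
Moreover $\|M\|_p\lesssim1+\sum_j4^{-j/p}\lambda_j^{\{2\kappa(p-1)-(p-2)\}/p}$. This is finite when $(p-2)/(2p-2)\le\kappa$.

It remains to check mixing. The conditional law of $(Z_i)_{i\ge n}$ given $(Z_i)_{i\le0}$ depends only on $(X_i)_{i\le0}$. Compare two such pasts, holding $(X_i)_{i\ge1}$ fixed. The sign $e_{ija}$ can differ only if $m_{ja}\ge i$. The Kullback--Leibler divergence between Bernoulli laws with means $u,u'\in[\pi_j/2,3\pi_j/2]$ is at most $4(u-u')^2/\pi_j$. So component $j$ contributes nothing to the total divergence if $m_{j1}<n$. Otherwise it contributes at most a constant times
\[
\frac{4^{-j}}{L_j}\sum_{i\ge1}\Big(\sum_{a:m_{ja}\ge i}m_{ja}^{-1/2}\Big)^2=\frac{4^{-j}}{L_j}\sum_{a,a'}\frac{\min(m_{ja},m_{ja'})}{\sqrt{m_{ja}m_{ja'}}}\lesssim\frac{4^{-j}}{L_j}\sum_{a,a'}2^{-|a-a'|}\lesssim4^{-j}.
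\]
The unconditional law is a mixture of the conditional ones. Pinsker's inequality thus gives $\phi^2(n)\lesssim\sum_{j:m_{j1}\ge n}4^{-j}\to0$. This proves (i) and (ii), and so Lemma~\ref{lem:window} applies with $U_t=1$.

\textbf{Step 3: isolating component $j$.} Write $T=T_j$, $n=n_T$ and $\lambda=\lambda_j$. Fix one trajectory and work on $\{t^\dagger=\infty\}$. By \eqref{eq:abel} and Lemma~\ref{lem:window},
\begin{equation}\label{eq:ce}
\sum_{T<t\le2T}B_t\theta_t=-\sum_{T<t\le2T}\sum_{i\in I_t}\sum_{j'\ge1}\lambda_{j'}^{2\kappa-1}(N_{ij'}-\pi_{j'})\Upsilon(\theta_{t-1}/\lambda_{j'})+O_P(\sqrt n).
\end{equation}
The terms with $j'<j$ vanish unless $\max_{T\le t\le2T}|\theta_t|>\lambda_{j-1}$. This event has probability $\prec T^{1-\rho}\lambda^2/\lambda_{j-1}^2$, which tends to zero because $2\rho+\beta>1$ and $T_{j-1}\le\log T$. The terms with $j'>j$ have total $L^1$ norm $O(n\lambda_{j+1})=o(1)$.

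For $j'=j$, the variables $N_{ij}-\pi_j-b_{ij}$ are martingale differences for the natural filtration of the observations. Their contribution has variance $O(n\lambda^{2\kappa})=o(n)$. The right side of \eqref{eq:ce} therefore equals
\begin{equation}\label{eq:ce2}
-\frac{4^{-j}\lambda^\kappa}{\sqrt{L_j}}\sum_{a=1}^{L_j}\frac{E_a}{\sqrt{m_{ja}}}+O_P(\sqrt n),\qquad E_a=\sum_{T<t\le2T}\sum_{i\in I_t}e_{ija}\Upsilon(\theta_{t-1}/\lambda).
\end{equation}

\textbf{Step 4: the size of $E_a$.} Define a centered Gaussian process by
\[
\theta_{t_1}^\circ=0,\qquad\theta_t^\circ=(1-\gamma_t)\theta_{t-1}^\circ+\delta_t^2\sum_{i\in I_t}X_i.
\]
On each window, $\theta_t-\theta_t^\circ=P_t(\theta_s-\theta_s^\circ+y_t)$. By Lemma~\ref{lem:window} and $|P_{s'}|\le1-\mu h/2$, there is $c'>0$ with $\E|\theta_t-\theta_t^\circ|\one\{t<t^\dagger\}\lesssim\delta_tt^{-c'}$. Let $E_a^\circ$ be defined as $E_a$, with $\theta^\circ$ in place of $\theta$. Since $\Upsilon$ is Lipschitz,
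\[
\E|E_a-E_a^\circ|\one\{t^\dagger=\infty\}\lesssim nT^{-c'}.
\]

Fix $\rho'\in(\rho,1)$. Dropping from $\theta_{t-1}^\circ$ the batches older than $T^{\rho'}$ iterations changes it in $L^2$ by less than any power of $1/T$. The sign $e_{ija}$ involves only $O(T^\rho)$ iterations. After this truncation, summands of $E_a^\circ$ more than $2T^{\rho'}$ iterations apart are independent. They are bounded by one, so $\Var E_a^\circ\lesssim n^2T^{\rho'-1}$.

For the mean, note that $\Var\theta_{t-1}^\circ\asymp\lambda^2$, and that $\theta_{t-1}^\circ$ is a linear combination of the $X_i$ with nonnegative coefficients. We have $m_{ja}\lesssim\lambda^{-2}$ and $m_{ja}/B_T\to\infty$ uniformly in $a$. Hence at least a third of the $m_{ja}$ variables preceding $X_i$, for $i\in I_t$, have coefficient $\gtrsim\lambda^2$. The correlation $\alpha$ between their full sum and $\theta_{t-1}^\circ$ thus satisfies $\alpha\gtrsim\lambda\sqrt{m_{ja}}$.

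Let $(Y_1,Y_2)$ be a standard normal pair with correlation $\alpha\ge0$. Then $\E(\sign Y_1\mid Y_2)$ has the sign of $Y_2$, and its modulus is at least $2\Phi(\alpha|Y_2|)-1$, where $\Phi$ is the normal distribution function. The function $\Upsilon$ is odd, nonnegative on $[0,\infty)$ and equal to one on $[2,\infty)$. It follows that
\[
\E E_a^\circ\gtrsim n\lambda\sqrt{m_{ja}}\ge n/\log T.
\]
Combine these three bounds with Markov's inequality and a union bound over $a\le L_j\le\log T$. On $\{t^\dagger=\infty\}$, outside an event of vanishing probability, $E_a\gtrsim n\lambda\sqrt{m_{ja}}$ for all $a$.

\textbf{Step 5: conclusion.} The leading term in \eqref{eq:ce2} is then negative, with modulus
\[
\gtrsim4^{-j}\sqrt{L_j}\,n\lambda^{1+\kappa}\asymp2^j\sqrt n\,T^{\{1-(1+\kappa)\rho-\kappa\beta\}/2}\ge2^j\sqrt n.
\]
This holds for each trajectory. By \eqref{eq:loc}, $(n_{2T}\overline\theta_{2T}-n_T\overline\theta_T)/\sqrt{n_T}\to-\infty$ in probability along $T=T_j$. Since $n_{2T}\asymp n_T$, the sequence $\sqrt{n_T}\,\overline\theta_T$ is not tight. \qed

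\subsection{Proof of Theorem~\ref{thm:sum}}\label{s:add}
The proof combines coupling with the martingale argument of \citet{polyak}. The sequence $\phi(B_t)$ is monotone and summable, so $\phi(n)=O(n^{-1/\beta})$ and $\sum_j\chi(2^j)<\infty$. Lemma~\ref{lem:known}(i) then gives
\begin{equation}\label{eq:var}
\Big\|\sum_{i\in I_t}F(Z_i)\Big\|_2^2\le CB_t\|F(Z)\|_2^2\qquad\text{whenever }\E F(Z)=0.
\end{equation}

Successive batches of one trajectory are at least $B_{t-1}$ observations apart. By Lemma~\ref{lem:known}(iii), we can construct, one after another, copies of the batches that are independent of all earlier batches and copies. The copy of batch $t$ differs from it with probability at most $\phi(B_{t-1})$. Keep the weights independent of this construction.

Run the recursion with the copies after a fixed time $t_1$. The two runs, and the data they use, agree with probability at least $1-\sum_{t\ge t_1}\phi(B_t)$. This tends to one as $t_1\to\infty$. It therefore suffices to prove the expansion \eqref{eq:last} below for the modified run.

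For that run, \eqref{eq:var} and nonexpansiveness of $\Pi$ give
\[
\E(|\theta_t|^2\mid\text{past})\le(1-2\mu\gamma_t+C\gamma_t^2)|\theta_{t-1}|^2+C\gamma_t^2/B_t.
\]
Since $\rho<1$, induction gives $\E|\theta_t|^2\lesssim t^{-\rho-\beta}\asymp\delta_t^2$. For large $t$, the process $|\theta_t|^2+C\sum_{u>t}\gamma_u^2/B_u$ is a nonnegative supermartingale. Hence $\theta_t\to0$ almost surely, and the projection acts only finitely often. Its corrections add $O_P(1)$ to \eqref{eq:abel}. For $a=t_1$ and $t=T$, the right side of \eqref{eq:abel} has mean $O(\delta_T^{-1})=o(\sqrt{n_T})$.

The first two terms of \eqref{eq:zeta} are now martingale differences. By \eqref{eq:var}, their second moments are at most
\[
CB_t\E|f(Z,\theta_{t-1})|^2+CB_t^2\delta_t^2=o(B_t),
\]
where $Z$ is independent of $\theta_{t-1}$. Here we used mean-square continuity and bounded convergence. The third term has $L^1$ norm $O(\gamma_t)$, and $\sum_{t\le T}\gamma_t=o(\sqrt{n_T})$. Thus
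\begin{equation}\label{eq:last}
\sum_{t\le T}(B_tG\theta_t+U_tS_t)=o_P(\sqrt{n_T}).
\end{equation}
Only two moments of $U_t$ were used. Asymptotic normality follows from \eqref{eq:last} and Lemma~\ref{lem:known}(ii). Expansion \eqref{eq:last} also gives \eqref{eq:bexp}, so the argument of Section~\ref{s:boot} yields \eqref{eq:boot}. \qed

\end{document}
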